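# RANDOM FEATURES ARE LOW-PASS FILTERS: EXACT RESOLUTION LIMITS UNDER A MACROSCOPIC COVARIANCE SPIKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On spiked covariance data, the Random Feature Model (RFM) behaves like a polynomial model whose degree increases with the spike. Existing results of this kind concern bounded degrees. We ask where the progression ends when the spike holds a fixed fraction of the input variance, $\theta=cn$, and we answer with sharp constants. With $k$ features, the best activation functions, even if fitted separately for each neuron, perform like polynomial regression of degree $\frac c2\log^2k$. One tuned sinusoid attains this limit. ReLU, Softplus and tanh obey a different law. Each acts as an ideal low-pass filter of bandwidth $\frac2\pi\log k$ in the variable $\operatorname{arcsinh}(\sqrt c\,z)$, where $z$ is the standardized spike coordinate. These laws give exact error rates for piecewise smooth targets. For example, ReLU features learn a perfectly aligned ReLU target with error asymptotic to $\pi^{3/2}/(24\sqrt2\,c^{3/2}\log^3k)$.

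## 1 INTRODUCTION

The RFM (Rahimi & Recht, 2007) predicts a label from $\mathbf x\in\mathbb R^n$ by $\boldsymbol\omega^T\sigma(\mathbf{Fx})$, where $\mathbf F\in\mathbb R^{k\times n}$ is random and frozen. Given $m$ independent samples, its readout and generalization error are

$$\hat{\boldsymbol\omega}_\sigma:=\operatorname*{argmin}_{\boldsymbol\omega}\frac1m\sum_{i=1}^m(y_i-\boldsymbol\omega^T\sigma(\mathbf{Fx}_i))^2+\lambda\|\boldsymbol\omega\|^2,\qquad \mathcal G_\sigma:=\mathcal R_\sigma(\hat{\boldsymbol\omega}_\sigma),\tag{1}$$

where $\mathcal R_\sigma(\boldsymbol\omega):=\mathbb E_{(\mathbf x,y)}(y-\boldsymbol\omega^T\sigma(\mathbf{Fx}))^2$. Demir & Doğan (2024) studied this model on the data

$$\mathbf x\sim\mathcal N(0,\mathbf I_n+\theta\boldsymbol\gamma\boldsymbol\gamma^T),\qquad y=\sigma_*\Big(\frac{\boldsymbol\xi^T\mathbf x}{\sqrt{1+\theta\alpha^2}}\Big),\qquad\alpha:=\boldsymbol\gamma^T\boldsymbol\xi.\tag{2}$$

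For $\theta\asymp n^\beta$ with $\beta<1/2$, they describe the RFM by a noisy polynomial model. Its degree is less than $l$ when $\eta=\mathcal O(n^{-1/l})$, where $\eta$ measures the largest correlation between a preactivation and the argument of $\sigma_*$. They also simulate ReLU, Softplus, tanh and numerically optimized activations.

When $\theta\asymp n$, the largest correlation tends to one and no bounded degree describes the model. The RFM now has neurons almost perfectly correlated with the relevant coordinate, so one might expect the fast rates of one-dimensional regression. This raises the question:

*"How fine a detail of the target can random features resolve under a macroscopic spike, and which activation resolves the most?"*

The smallest resolvable length turns out to be of order $1/\log k$, and it can be computed exactly. Our contributions are:

1. We show that the optimum over all activations corresponds to degree $\frac{\theta}{2n}\log^2k$, and that ridge regression with an explicit sinusoid attains it.
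2. We show that ReLU, Softplus and tanh are equivalent to one and the same ideal low-pass filter.
3. We derive exact error constants for targets with jumps or kinks, and hence the exact loss from using a standard activation.

## 2 RELATED WORK

For isotropic inputs in the proportional limit, the RFM is equivalent to a noisy linear model (Mei & Montanari, 2022; Hu & Lu, 2023). Wang & Bento (2022) optimized the activation in that setting. For anisotropic inputs, Ghorbani et al. (2020) determined the learned degree in terms of a diverging effective dimension. For the data (2), Ba et al. (2023) found the threshold $\beta=1-1/p$ at which kernel ridge regression learns an aligned polynomial of fixed degree $p$. More recent work treats power-law covariances (Paquette et al., 2026; Rizzi et al., 2026) and quadratic equivalents (Cranston et al., 2026). In our setting the effective dimension $(n+\theta)/(1+\theta)$ is bounded and the learned degree diverges.

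The closest work at our scale concerns an extensive spike in the weights, produced by one gradient step (Dandi et al., 2023; Cui et al., 2024; Dandi et al., 2024). We borrow from it the idea of conditioning on the spike coordinate, which smooths the activation by a Gaussian. Its exact formulas give the limiting error when the spike has finitely many distinct entries. Our limiting error is zero, and its rate is decided by a vanishing fraction of the neurons.

Smooth kernels are known to approximate rough functions slowly, at logarithmic rates for Gaussian kernels (Smale & Zhou, 2003; Belkin, 2018). This is the qualitative precedent for our rates. Here the smoothness comes from the bulk of the data, so it also affects ReLU. To our knowledge, the sharp cutoffs, the low-pass equivalence and the optimality over all activations are new.

## 3 PRELIMINARIES

**Notations** Put

$$z:=\frac{\boldsymbol\gamma^T\mathbf x}{\sqrt{1+\theta}}\sim\mathcal N(0,1),\qquad\zeta:=\sqrt c\,z,\qquad s:=\operatorname{arcsinh}\zeta .$$

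A function of one of these variables is also regarded as a function of the others. We write $\varphi$ for the standard normal density, $\|g\|_\varphi^2:=\mathbb E_z\,g^2$, and $h_j$ for the orthonormal Hermite polynomials in $z$. The operator $P_\Omega$ on $L^2(\mathbb R)$ keeps the angular frequencies in $[-\Omega,\Omega]$. "With high probability" (w.h.p.) means with probability tending to one over $\mathbf F$ and the sample. Positive constants $C,\delta$ do not depend on $k,n,m$ and may change between lines.

**Assumptions**

(A.1) $\boldsymbol\gamma,\boldsymbol\xi$ are deterministic unit vectors, $\alpha>0$, and $\theta\alpha^2\ge k^{\epsilon_0}$ for a fixed $\epsilon_0>0$.

(A.2) $\theta=cn$ for a fixed $c>0$.

(A.3) $\sigma_*$ is fixed, and its total variation on $[-t,t]$ grows at most polynomially in $t$.

(A.4) $k\to\infty$ and $k\le C\min(n,m)$.

(A.5) The rows $\mathbf f_i$ of $\mathbf F$ are independent $\mathcal N(0,\mathbf I_n/(n+\theta))$ vectors.

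(A.6) $\log^3k\le\lambda\le k^{o(1)}$.

**Discussion of Assumptions** Assumption (A.4) includes the proportional limit, where (A.1) allows any alignment $\alpha\ge n^{-1/2+\epsilon}$. Assumption (A.6) is used only for upper bounds. It says that the ridge is tuned, within a wide range. Our lower bounds hold for every readout, however it is trained.

**Activation Functions** We call $\max(0,t)$, $\log(1+e^t)$ and $\tanh t$ the *standard* activations. A target is *compatible* with tanh if it is odd, and with ReLU or Softplus if it is an even function plus a linear one. The features themselves have these symmetries. The component of a general target orthogonal to the compatible ones therefore just adds a constant to $\mathcal R_\sigma$. We also use the tuned sinusoid

$$\sigma_{\rm F}(t):=\operatorname{cas}\Big(t\sqrt{\tfrac{1+c}2\log k}\Big),\qquad\operatorname{cas}:=\cos+\sin.\tag{3}$$

## 4 MAIN RESULTS

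Section 4.1 determines what the best activation achieves. Section 4.2 identifies the model equivalent to the standard activations. Section 4.3 turns both results into exact rates.

### 4.1 THE OPTIMAL DEGREE OVER ALL ACTIVATION FUNCTIONS

Give every neuron its own activation, and define

$$\mathcal G_{\rm opt}:=\inf_{\sigma_1,\dots,\sigma_k}\mathbb E_{(\mathbf x,y)}\Big(y-\sum_{i=1}^k\sigma_i(\mathbf f_i^T\mathbf x)\Big)^2 .$$

The summands need only be square integrable, and may be chosen with knowledge of $\mathbf F$ and of the data distribution. This covers trained biases and scales. The error of the best polynomial of degree at most $D$ is $\mathcal H(D):=\sum_{j>D}\langle\sigma_*,h_j\rangle_\varphi^2$.

**Theorem 1.** *Assume (A.1)–(A.6) and let $D_k:=\frac c2\log^2k$. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p.,*

$$\mathcal H\big((1+\epsilon)D_k\big)-k^{-\delta}\le\mathcal G_{\rm opt}\le\mathcal G_{\sigma_{\rm F}}\le(1+\epsilon)\,\mathcal H\big((1-\epsilon)D_k\big)+k^{-\delta}.$$

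*Proof.* See Appendix C.

**Proof Approach** The bulk of the input adds noise that different neurons cannot cancel, so a good predictor has small coefficients. Let $\eta_i$ be the correlation between $\mathbf f_i^T\mathbf x$ and $z$. Degree $j$ is then out of reach once $\sum_i\eta_i^{2j}$ is small, which happens beyond $D_k$. For the upper bound, we approximate the target by a band-limited function and synthesize that function from sinusoids.

### 4.2 THE LOW-PASS FILTER EQUIVALENT TO THE STANDARD ACTIVATIONS

Let $p(s)=c^{-1/2}\varphi(z)\cosh s$ be the density of $s$. The map $g\mapsto\sqrt p\,g$ is unitary from $L^2(\varphi)$ onto $L^2(ds)$. Hence

$$\Pi_\Omega g:=p^{-1/2}P_\Omega(p^{1/2}g),$$

with frequencies taken in the variable $s$, is an orthogonal projection on $L^2(\varphi)$. Its error is $\mathcal L(\Omega):=\|\sigma_*-\Pi_\Omega\sigma_*\|_\varphi^2$.

**Theorem 2.** *Assume (A.1)–(A.6). Let $\sigma$ be standard, let $\sigma_*$ be compatible with it, and let $\Omega_k:=\frac2\pi\log k$. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p.,*

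$$\mathcal L\big((1+\epsilon)\Omega_k\big)-k^{-\delta}\le\inf_{\boldsymbol\omega}\mathcal R_\sigma(\boldsymbol\omega)\le\mathcal G_\sigma\le(1+\epsilon)\,\mathcal L\big((1-\epsilon)\Omega_k\big)+k^{-\delta}.$$

*Proof.* See Appendix D.

**Proof Approach** The conditional mean of a good predictor given $z$ is analytic, and has size at most about $\sqrt k$ where $\operatorname{Re}\zeta^2>-1/2$. In the variable $s$, this region is the strip $|\operatorname{Im}s|<\pi/4$. Frequency $\nu$ therefore has amplitude at most about $\sqrt k\,e^{-\pi|\nu|/4}$, which is negligible beyond $\Omega_k$. For the converse, we construct a readout by inverting a Laplace transform in $\zeta^2$.

### 4.3 EXACT ERRORS FOR PIECEWISE SMOOTH TARGETS

Suppose that $\sigma_*$ is smooth away from finitely many points $z_l$, and that each derivative has polynomial growth and one-sided limits at these points. Let $r\ge0$ be the lowest order of a derivative that jumps, assumed finite. Let $J_l$ be the jump of $\sigma_*^{(r)}$ at $z_l$.

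**Corollary 3.** *For such a target, under the hypotheses of the respective theorem,*

$$(\log k)^{2r+1}\,\mathcal G\xrightarrow{\ \mathbb P\ }\frac1{(2r+1)\pi}\sum_lJ_l^2\,\varphi(z_l)\,\ell(z_l)^{2r+1},\tag{4}$$

*where*

- *(i) $\ell(z)=\sqrt{2/c}$ for $\mathcal G=\mathcal G_{\rm opt}$ and for $\mathcal G=\mathcal G_{\sigma_{\rm F}}$;*
- *(ii) $\ell(z)=\frac\pi2\sqrt{z^2+1/c}$ for $\mathcal G=\mathcal G_\sigma$ with $\sigma$ standard.*

*In case (ii), the trained predictor itself approaches the filtered target:*

$$\mathbb E_{\mathbf x}\big(\hat{\boldsymbol\omega}_\sigma^T\sigma(\mathbf{Fx})-\Pi_{\Omega_k}\sigma_*(z)\big)^2\big/\mathcal G_\sigma\xrightarrow{\ \mathbb P\ }0.\tag{5}$$

*Proof.* See Appendix E.

Thus $\ell(z)/\log k$ is the resolution of the model at the point $z$.

**Remark 4.** Here $\eta=\max_i|\eta_i|$ satisfies $\log(1/\eta)\sim1/(4c\log k)$. In the proportional limit, extrapolating the rule $\eta^l\approx1/n$ of Demir & Doğan (2024) suggests the degree $4c\log^2k$. This has the right order but is eight times $D_k$. The governing quantity is the sum $\sum_i\eta_i^{2j}$.

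## 5 THE COST OF USING A STANDARD ACTIVATION

Three instances of (4) are given below.

| Target | Features | Their error | Optimal error |
|---|---|---|---|
| $\max(0,z)$ | ReLU, Softplus | $\dfrac{\pi^{3/2}}{24\sqrt2\,c^{3/2}\log^3k}$ | $\dfrac{2}{3\pi^{3/2}c^{3/2}\log^3k}$ |
| $\operatorname{sign}z$ | tanh | $\dfrac{\sqrt{2/\pi}}{\sqrt c\,\log k}$ | $\dfrac4{\pi^{3/2}\sqrt c\,\log k}$ |
| $\mathbb 1\{\lvert z\rvert>t\}$, $t>0$ | ReLU, Softplus | $\dfrac{\varphi(t)\sqrt{t^2+1/c}}{\log k}$ | $\dfrac{2\sqrt2\,\varphi(t)}{\pi\sqrt c\,\log k}$ |

First, the kink of ReLU gives no advantage at leading order. Even for a ReLU target, Softplus has the same constant and the sinusoid has a smaller one.

Second, for singularities at $\pm t$, the standard activations lose the factor

$$\big(\tfrac{\pi^2}8(1+ct^2)\big)^{r+1/2}>1 .$$

Their error equals that of polynomial regression of degree $4c\log^2k/(\pi^2(1+ct^2))$. This degree depends on $t$, so no single truncation of the Hermite series describes them.

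Third, a stronger spike eventually stops helping them. As $c\to\infty$, the optimal constant tends to zero. The standard constant has a positive limit whenever $J_l\neq0$ at some $z_l\ne0$.

## 6 CONCLUSION

A macroscopic spike lets random features learn nonlinear targets, but only at resolution of order $1/\log k$. We computed this resolution for the best activation and for ReLU, Softplus and tanh. The results are asymptotic, and we make no claim about their accuracy at moderate widths. We have not determined the constant for a fixed ridge, the behavior for $k\gg n$, or the polynomial rates for very smooth targets, where the $k^{-\delta}$ terms dominate our bounds.

## REFERENCES

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B*, 36, 1974.

J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, and D. Wu. Learning in the presence of low-dimensional structure: A spiked random matrix perspective. *NeurIPS*, 2023.

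M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.

C. Cranston, Z. Wang, T. Kemp, and M. W. Mahoney. Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669, 2026.

H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, and B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980, 2024.

Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan. Learning two-layer neural networks, one (giant) step at a time. arXiv:2305.18270, 2023.

Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, and B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938, 2024.

S. Demir and Z. Doğan. Random features outperform linear models: Effect of strong input-label correlation in spiked covariance data. arXiv:2409.20250, 2024. Later retitled *Input-label correlation governs a linear-to-nonlinear transition in random features under spiked covariance*.

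B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. When do neural networks outperform kernel methods? *NeurIPS*, 2020.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 14, 2014.

H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 69, 2023.

E. Lindelöf. *Le calcul des résidus et ses applications à la théorie des fonctions*. Gauthier-Villars, 1905.

S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Commun. Pure Appl. Math.*, 75, 2022.

E. Paquette, K. L. Xiao, and Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

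A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.

L. Rizzi, A. Wortsman Zurich, and B. Loureiro. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.

S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 1, 2003.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

J. Wang and J. Bento. Optimal activation functions for the random features regression model. arXiv:2206.01332, 2022.

## A REDUCTION TO THE SPIKE COORDINATE

Throughout the appendices, $k$ is sufficiently large. Let $\mathbf x_\perp\sim\mathcal N(0,\mathbf I_{n-1})$ be the part of $\mathbf x$ orthogonal to $\boldsymbol\gamma$. Then

$$\sqrt{1+c}\;\mathbf f_i^T\mathbf x=a_i\zeta+\mathbf v_i^T\mathbf x_\perp,\qquad a_i\sim\mathcal N(0,1+1/\theta),\quad\mathbf v_i\sim\mathcal N(0,\mathbf I_{n-1}/n),$$

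with all variables independent. Put $\rho_i:=\|\mathbf v_i\|$, so that $\eta_i^2=ca_i^2/(ca_i^2+\rho_i^2)$. With $Z\sim\mathcal N(0,1)$, define the smoothed activation

$$\psi_\rho(t):=\mathbb E\,\sigma\big((t+\rho Z)/\sqrt{1+c}\big),\qquad\psi:=\psi_1 .$$

**Admissible feature matrices** Fix $\vartheta<1$. Gaussian tail bounds, the law of large numbers and Markov's inequality show that, w.h.p.,

$$\begin{gathered}\max_i|a_i|\le2\sqrt{\log k},\qquad\max_i|\rho_i-1|\le k^{-2/5},\qquad\max_{i\ne i'}\frac{|\mathbf v_i^T\mathbf v_{i'}|}{\rho_i\rho_{i'}}\le k^{-2/5},\\ \mathbb E_{\mathbf x}\|\mathbf{Fx}\|^2\le2k,\qquad\sum_ie^{\vartheta a_i^2/2}\le k\log k.\end{gathered}\tag{6}$$

**Labels** Let $z_*$ be the argument of $\sigma_*$ in (2). Its correlation with $z$ is positive, with square $1-(1-\alpha^2)/(1+\theta\alpha^2)$. Hence $\mathbb E(z-z_*)^2\le2k^{-\epsilon_0}$. Any given $t$ lies between $z$ and $z_*$ with probability at most

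$$\mathbb P(|z-t|\le k^{-\epsilon_0/3})+\mathbb P(|z-z_*|>k^{-\epsilon_0/3})\le3k^{-\epsilon_0/3}.$$

Integrate this bound against the variation of $\sigma_*$ on $[-\log k,\log k]$, where $|\sigma_*|\le\operatorname{polylog}k$, and use Gaussian tails outside that interval. This gives

$$\mathbb E(y-\sigma_*(z))^2\le k^{-\delta}.\tag{7}$$

Let $\Pi$ be an orthogonal projection on $L^2(\varphi)$. Let $f$ be a predictor with $\mathbb Ef^2\le C$, and put $\bar f:=\mathbb E[f\mid z]$. If $\|\bar f-\Pi\bar f\|_\varphi\le k^{-\delta}$, then expanding the square and using (7) gives

$$\mathbb E(y-f)^2=\|\sigma_*-\Pi\sigma_*\|_\varphi^2+\mathbb E(f-\Pi\sigma_*)^2+\mathcal O(k^{-\delta}).\tag{8}$$

Both lower bounds will follow from (8). The restriction $\mathbb Ef^2\le C$ is harmless, because $\mathbb Ef^2>4\mathbb Ey^2$ implies an error above $\mathbb Ey^2$.

The next lemma uses the near-orthogonality of Hadamard powers, as in Ghorbani et al. (2021), here applied to the bulk alone.

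**Lemma 5.** *Assume (6), and let $u_i$ be $\mathbf f_i^T\mathbf x$ scaled to unit variance. If $f=\sum_i\sum_jb_{ij}h_j(u_i)$ and $\mathbf b_j:=(b_{ij})_i$, then*

$$\sum_{j\ge3}\|\mathbf b_j\|^2\le\log^4k\cdot\mathbb Ef^2,\qquad\bar f=\sum_j\Big(\sum_ib_{ij}\eta_i^j\Big)h_j(z).$$

*Proof.* The second formula follows from $\mathbb E[h_j(u_i)\mid z]=\eta_i^jh_j(z)$.

The correlation matrix of the $u_i$ is $\mathbf R=\boldsymbol\eta\boldsymbol\eta^T+\mathbf D\mathbf R_0\mathbf D$. Here $\mathbf D=\operatorname{diag}\big(\sqrt{1-\eta_i^2}\big)$, and $\mathbf R_0$ is the Gram matrix of the vectors $\mathbf v_i/\rho_i$. We have $\mathbb Ef^2=\sum_j\mathbf b_j^T\mathbf R^{\circ j}\mathbf b_j$, where $\circ$ denotes entrywise powers.

By (6) and Gershgorin's theorem, $\mathbf R_0^{\circ q}\succeq\frac12\mathbf I$ for all $q\ge3$. Every term in the binomial expansion of $\mathbf R^{\circ j}$ is positive semidefinite. Therefore, for $j\ge3$,

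$$\mathbf R^{\circ j}\succeq\tfrac12\operatorname{diag}\Big(\sum_{q=3}^j\tbinom jq\eta_i^{2(j-q)}(1-\eta_i^2)^q\Big)\succeq\tfrac12\operatorname{diag}\big((1-\eta_i^2)^3\big).$$

The last step bounds the probability of at least three successes by the probability that the first three trials succeed. Finally, $1-\eta_i^2\ge1/(C\log k)$ by (6). $\square$

## B FROM MIXTURES OF NEURONS TO RIDGE REGRESSION

For a real function $w$, define

$$g_w(\zeta):=\int w(a)\psi(a\zeta)\,da,\qquad\|w\|_\star^2:=\int(1+a^2)\,w(a)^2e^{a^2/2}\,da.$$

The next lemma combines the sampling argument of Rahimi & Recht (2008) with a standard analysis of ridge regression (cf. Hsu et al., 2014).

**Lemma 6.** *Let $\sigma$ be standard or $\sigma_{\rm F}$. Let $w$ be deterministic, with $\|w\|_\star\le k^{1/2-\delta_0}$ for a fixed $\delta_0>0$ and $\|g_w\|_\varphi\le C$. Then, w.h.p.,*

$$\mathcal G_\sigma\le(1+o(1))\|\sigma_*-g_w\|_\varphi^2+k^{-\delta}.$$

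*Proof.* All four activations satisfy $|\sigma(t)|\le C(1+|t|)$ and are $C\sqrt{\log k}$-Lipschitz. Write $\boldsymbol\phi:=\sigma(\mathbf{Fx})$.

*Sampling.* The density $\varphi_\theta$ of $a_i$ is at least $\varphi/2$. Put $\omega_i:=w(a_i)/(k\varphi_\theta(a_i))$, so that $\mathbb E\|\boldsymbol\omega\|^2\le C\|w\|_\star^2/k$.

Fix $\mathbf x$ and let $\rho:=\|\mathbf x_\perp\|/\sqrt n$. Over the randomness of $\mathbf F$, the variable $\boldsymbol\omega^T\boldsymbol\phi$ has mean $\int w(a)\psi_\rho(a\zeta)\,da$ and variance at most $C(1+\zeta^2+\rho^2)\|w\|_\star^2/k$. Its mean differs from $g_w(\zeta)$ by at most $C\sqrt{\log k}\,\|w\|_\star|\rho-1|$, and $\mathbb E(\rho-1)^2\le C/k$. Markov's inequality, (7) and $\lambda\le k^{o(1)}$ now give, w.h.p.,

$$\mathcal R_\sigma(\boldsymbol\omega)+\lambda\|\boldsymbol\omega\|^2\le\|\sigma_*-g_w\|_\varphi^2+k^{-\delta}.\tag{9}$$

Let $\boldsymbol\omega_\lambda$ minimize the left side over all readouts. It also satisfies (9), and $\|\boldsymbol\omega_\lambda\|\le C$.

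*Estimation.* Fix $\mathbf F$ satisfying (6). Diagonalizing the quadratic form and applying Jensen's inequality gives $\mathbb E\exp(\|\mathbf{Fx}\|^2/(8k))\le\sqrt2$. So $\mathbb E\|\boldsymbol\phi\|^{2q}\le C_qk^q$, and the event $E:=\{\|\boldsymbol\phi\|^2\le C_1k\log k\}$ fails with probability at most $k^{-10}$ for a suitable $C_1$.

Let $\boldsymbol\Sigma:=\mathbb E\boldsymbol\phi\boldsymbol\phi^T$ and $\boldsymbol\Sigma':=\mathbb E\boldsymbol\phi\boldsymbol\phi^T\mathbb 1_E$, so that $\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|\le1$. Let $\hat{\boldsymbol\Sigma}$ be the empirical version of $\boldsymbol\Sigma$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). An average of $m$ i.i.d. positive semidefinite $k\times k$ matrices with mean $\mathbf I$ and norm at most $L$ is $\succeq\frac12\mathbf I$ with probability at least $1-ke^{-m/(8L)}$. Apply it to $\boldsymbol\phi\boldsymbol\phi^T\mathbb 1_E+\lambda\mathbf I$, multiplied on both sides by $(\boldsymbol\Sigma'+\lambda\mathbf I)^{-1/2}$. Here $L=1+C_1k\log k/\lambda$, so $m/L\ge\log^2k/C$. Thus, w.h.p.,

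$$\hat{\boldsymbol\Sigma}+\lambda\mathbf I\succeq\tfrac12(\boldsymbol\Sigma'+\lambda\mathbf I)\succeq\tfrac12\boldsymbol\Sigma.$$

Put $e:=y-\boldsymbol\omega_\lambda^T\boldsymbol\phi$ and $\boldsymbol\Delta:=\frac1m\sum_i\boldsymbol\phi_ie_i-\mathbb E\boldsymbol\phi e$. The normal equations give $\hat{\boldsymbol\omega}_\sigma-\boldsymbol\omega_\lambda=(\hat{\boldsymbol\Sigma}+\lambda\mathbf I)^{-1}\boldsymbol\Delta$. Hence

$$\|\boldsymbol\Sigma^{1/2}(\hat{\boldsymbol\omega}_\sigma-\boldsymbol\omega_\lambda)\|^2\le\frac{2\|\boldsymbol\Delta\|^2}\lambda,\qquad\mathbb E\|\boldsymbol\Delta\|^2\le\frac{\mathbb E\|\boldsymbol\phi\|^2e^2}m\le\frac{C_1k\log k\;\mathcal R_\sigma(\boldsymbol\omega_\lambda)+1}m.$$

By (A.6) and Markov's inequality, the first quantity is w.h.p. at most $(\mathcal R_\sigma(\boldsymbol\omega_\lambda)+1/k)/\log k$. The triangle inequality and (9) finish the proof. $\square$

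## C PROOF OF THEOREM 1

**Lower bound** Let $D:=(1+\epsilon)D_k$, and choose $\vartheta<1$ with $\vartheta(1+\epsilon)>1$. By the inequality of arithmetic and geometric means,

$$\frac{D\rho_i^2}{\rho_i^2+ca_i^2}+\frac{\vartheta(\rho_i^2+ca_i^2)}{2c}\ge\rho_i\sqrt{\vartheta(1+\epsilon)}\,\log k.$$

Since $\eta_i^2\le\exp(-\rho_i^2/(\rho_i^2+ca_i^2))$, it follows from (6) that

$$\sum_i|\eta_i|^{2D}\le C\sum_ie^{\vartheta a_i^2/2}\,k^{-\rho_i\sqrt{\vartheta(1+\epsilon)}}\le k^{-\delta}.$$

Let $f=\sum_i\sigma_i(\mathbf f_i^T\mathbf x)$ have $\mathbb Ef^2\le C$. By Lemma 5 and Cauchy–Schwarz, the part of $\bar f$ above degree $D$ has squared norm at most $Ck^{-\delta}\log^4k$. Apply (8), with $\Pi$ the projection onto degrees at most $D$.

**Upper bound** Now let $D:=(1-\epsilon)D_k$ and $\Omega:=(1-\epsilon/4)\sqrt{D_k}$, and take frequencies in the variable $z$. The functions $e_j:=\sqrt\varphi\,h_j$ are orthonormal in $L^2(dz)$ and satisfy

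$$e_j'=\tfrac12\big(\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}\big).$$

Hence each $u\in\operatorname{span}(e_j:j\le D)$ obeys $\|u^{(q)}\|_2\le(D+q)^{q/2}\|u\|_2$. With $q=\lceil\log k\rceil$, Plancherel's theorem gives

$$\|u-P_\Omega u\|_2\le\big((D+q)/\Omega^2\big)^{q/2}\|u\|_2\le k^{-\delta}\|u\|_2.$$

Therefore $v:=P_\Omega(\sqrt\varphi\,\sigma_*)$ satisfies $\|\sigma_*-v/\sqrt\varphi\|_\varphi\le\sqrt{\mathcal H(D)}+Ck^{-\delta}$.

Take $Q_1$ from Lemma 8 with $N=\lceil\epsilon\log k/100\rceil$, and put $g:=(2\pi)^{1/4}Q_1v$. By that lemma,

$$\|\sigma_*-g\|_\varphi\le\sqrt{\mathcal H(D)}+k^{-\delta},\qquad\int g^2\,d\zeta\le Ck^{\epsilon/50}.$$

The bandwidth of $g$ in $z$ is at most $\Omega+\sqrt N$. Its bandwidth in $\zeta$ is thus at most $\nu_0:=(1-\epsilon/8)\log k/\sqrt2$. By real Fourier inversion, $g(\zeta)=\int_{-\nu_0}^{\nu_0}\tilde g(\nu)\operatorname{cas}(\nu\zeta)\,d\nu$ with $\tilde g$ real and $2\pi\int\tilde g^2=\int g^2$.

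For $\sigma_{\rm F}$ we have $\psi(t)=k^{-1/4}\operatorname{cas}(\kappa t)$, where $\kappa^2=\frac12\log k$. So $g=g_w$ for $w(a):=k^{1/4}\kappa\,\tilde g(\kappa a)$, and

$$\|w\|_\star^2\le k^{1/2}\,e^{\nu_0^2/\log k}\,k^{\epsilon/50}\operatorname{polylog}k\le k^{1-\epsilon/16+\epsilon/50}\operatorname{polylog}k.$$

Lemma 6 completes the proof. $\square$

## D PROOF OF THEOREM 2

A standard logistic variable has the law of $\sqrt{V_0}\,Z$ (Andrews & Mallows, 1974). Here $V_0$ is independent of $Z$, and $\sqrt{V_0}/2$ has the Kolmogorov distribution:

$$\mathbb P(V_0\le v)=\sum_{l\in\mathbb Z}(-1)^le^{-l^2v/2}=\sqrt{\frac{8\pi}v}\sum_{l\ge1}e^{-(2l-1)^2\pi^2/(2v)}.\tag{10}$$

Set $(d,V)=(2,0)$ for ReLU, $(2,(1+c)V_0)$ for Softplus, and $(1,(1+c)V_0/4)$ for tanh. In each case, the $d$-th derivative of $\sigma(t/\sqrt{1+c})$ is a multiple of the law of $\sqrt VZ$. So, for a constant $A>0$,

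$$\psi_\rho^{(d)}(t)=A\,\mathbb E\Big[(\rho^2+V)^{-1/2}\exp\Big(-\frac{t^2}{2(\rho^2+V)}\Big)\Big].\tag{11}$$

### D.1 LOWER BOUND

Let $f=\boldsymbol\omega^T\sigma(\mathbf{Fx})$ have $\mathbb Ef^2\le C$. For $t>0$, consider the distance in $L^2(\varphi)$ from $\sigma(t\,\cdot)$ to the polynomials of degree at most two. It is continuous and positive. It stays away from zero as $t\to\infty$, because $\tanh(t\,\cdot)\to\operatorname{sign}$, and $\sigma(t\,\cdot)/t\to\max(0,\cdot)$ in the other two cases. The variances of the $\mathbf f_i^T\mathbf x$ are bounded below, so Lemma 5 gives $\|\boldsymbol\omega\|^2\le C\log^4k$.

Integrating (11) along a segment shows that $\psi_\rho$ is entire and that, for $\rho$ near one,

$$|\psi_\rho(t)|\le C(1+|t|)^2\exp\big(\max(0,-\operatorname{Re}t^2)/(2\rho^2)\big).$$

Choose $b_0<\pi/4$ with $(1+\epsilon)b_0>\pi/4$, and choose $\vartheta\in(2\sin^2b_0,1)$ in (6). On the strip $|\operatorname{Im}s|\le b_0$,

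$$\operatorname{Re}\zeta^2\ge\tfrac12\big(\cosh(2\operatorname{Re}s)\cos2b_0-1\big)\ge-\sin^2b_0.\tag{12}$$

Since $\bar f=\sum_i\omega_i\psi_{\rho_i}(a_i\zeta)$, Cauchy–Schwarz and (6) give $|\bar f|\le(1+|\zeta|)^2\sqrt k\operatorname{polylog}k$ on this strip.

The weight $\sqrt p=C\sqrt{\cosh s}\,e^{-\zeta^2/(4c)}$ is analytic there, and it decays doubly exponentially by (12). Shifting the contour to $\operatorname{Im}s=\pm b_0$ bounds the Fourier transform of $\sqrt p\,\bar f$ at $\nu$ by $e^{-b_0|\nu|}\sqrt k\operatorname{polylog}k$. Hence

$$\|\bar f-\Pi_{(1+\epsilon)\Omega_k}\bar f\|_\varphi^2\le k^{1-4b_0(1+\epsilon)/\pi}\operatorname{polylog}k\le k^{-\delta}.\tag{13}$$

Now apply (8).

### D.2 UPPER BOUND

The main step is a converse to the preceding analyticity estimate.

**Lemma 7.** *There is $C_0$, depending only on $\sigma$ and $c$, with the following property. Fix $\tau\in(0,0.1)$ and let $0\le\Omega\le\log k$. Let $g$ be real on the real axis, odd if $d=1$ and even if $d=2$. Suppose that $g$ is analytic on $|\operatorname{Im}s|<\pi/3$, where it satisfies $|g|\le k^\tau e^{\Omega|\operatorname{Im}s|}$. Then, for large $k$, some $w$ satisfies*

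$$\|g-g_w\|_\varphi\le k^{-\tau},\qquad\|w\|_\star\le k^{C_0\tau}e^{\pi\Omega/4}.$$

*Proof.* Constants in exponents below do not depend on $\tau$.

*Step 1: passing to $t=\zeta^2$.* Define $b(t)\in[0,\pi/2]$ by $\cos2b(t)=|1+t|-|t|$. Then $b(\sinh^2s)=|\operatorname{Im}s|$ whenever $|\operatorname{Im}s|\le\pi/2$.

The $d$-th derivative of $g$ in $\zeta$ is even, so it equals $\Phi(\zeta^2)$ with $\Phi$ analytic on $\{b<\pi/3\}$. We have $\partial_\zeta=(\cosh s)^{-1}\partial_s$, and $|\cosh s|\ge1/2$ on the strip. Cauchy's estimate on discs of radius $1/\log k$ gives

$$|\Phi(t)|\le k^{2\tau}e^{\Omega b(t)}\qquad\text{when }b(t)\le1.\tag{14}$$

On the half-plane $\mathbb H:=\{\operatorname{Re}t\ge-(1+\tau)/2\}$ we have $\cos2b(t)=(1+2\operatorname{Re}t)/(|1+t|+|t|)\ge-\tau$. Hence $b\le\pi/4+\tau$ on $\mathbb H$.

Let $S:=\{v:|v|\le1+\iota,\ |\arg v|\le\iota\}$. By the triangle inequality, multiplying $t$ by a number in $[0,1]$ does not decrease $|1+t|-|t|$. Multiplying $t$ by $v'$ decreases it by at most $2|v'-1|$. We may therefore fix $\iota=\iota(\tau)>0$ such that

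$$b(tv)\le b(t)+\tau\qquad\text{for all }t\in\mathbb C,\ v\in S.\tag{15}$$

*Step 2: removing the mixture.* Let $Y:=1/(1+V)\in(0,1]$. We construct $G$, analytic on $\mathbb H$ and real on the real axis, with

$$\mathbb E[Y^{1/2}G(Yt)]=\Phi(t),\qquad|G(t)|\le k^{4\tau}(1+|t|)^{j_0}e^{\Omega b(t)},\tag{16}$$

where $j_0$ depends only on $\sigma$ and $c$. For ReLU, take $G=\Phi$ and $j_0=0$.

Otherwise, put $M(q):=\mathbb EY^{q+1/2}$. By Lemma 9, there is an integer $j_0\ge1$ such that $|1/M(q)|\le Ce^{C\sqrt{|q|}}$ on $\operatorname{Re}q\ge j_0-\frac12$. Following Lindelöf (1905), write

$$\Theta(u):=\sum_{j\ge j_0}\frac{u^j}{M(j)}=-\frac1{2i}\int_{\operatorname{Re}q=j_0-1/2}\frac{(-u)^q}{M(q)\sin\pi q}\,dq.$$

For $-1<u<0$, this identity follows by moving the line to the right and collecting residues. The series converges for $|u|<1$, and the integral converges for $u\notin[0,\infty)$. Thus $\Theta$ is analytic off $[1,\infty)$, and $|\Theta(u)|\le C_\tau|u|^{j_0-1/2}$ when $|\arg u|\ge\iota$.

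Let $\Phi_j$ be the Taylor coefficients of $\Phi$ at zero, and let $\Phi_+(t):=\Phi(t)-\sum_{j<j_0}\Phi_jt^j$. Using the contour integral for a Hadamard product, define

$$G(t):=\sum_{j<j_0}\frac{\Phi_jt^j}{M(j)}+\frac1{2\pi i}\oint_{\partial S}\Phi_+(tv)\,\Theta(1/v)\,\frac{dv}v.$$

On the disc $|t|\le\sin^2\tau$ we have $b\le\tau$, so $|\Phi|\le k^{3\tau}$ there. Cauchy's estimate on this disc, together with (14) and (15), gives

$$|\Phi_j|\le C_\tau k^{3\tau}\quad(j<j_0),\qquad|\Phi_+(tv)|\le C_\tau k^{3\tau}e^{\Omega b(t)}|tv|^{j_0}\quad(t\in\mathbb H,\ v\in S).$$

The integrand is therefore $\mathcal O(|v|^{-1/2})$ at the vertex of $S$. This proves analyticity and the bound in (16).

For $j\ge j_0$, deforming $\partial S$ to the circle $|v|=1+\iota$ gives $\frac1{2\pi i}\oint v^{j-1}\Theta(1/v)\,dv=1/M(j)$. So $G(t)=\sum_j\Phi_jt^j/M(j)$ near zero, and $G$ is real on the real axis. The identity in (16) holds near zero, and hence on $\mathbb H$ by analytic continuation.

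*Step 3: Laplace inversion.* Put $T:=k^{6\tau}$ and $G_T(t):=G(t)(1+t/T)^{-j_0-3}$. On $\mathbb H$ we have $|T+t|\ge(1+|t|)/2$, so

$$|G_T(t)|\le k^{C\tau}e^{\Omega b(t)}(1+|t|)^{-3}.\tag{17}$$

Define the real function $\Lambda(u):=\frac1{2\pi i}\int_{\partial\mathbb H}G_T(t)e^{tu}\,dt$, with the line oriented upward. Cauchy's theorem gives $\Lambda(0)=0$ and $\int_0^\infty\Lambda(u)e^{-tu}\,du=G_T(t)$ for $t\ge0$. Using $\Lambda(0)=0$, the bound $|e^{i\nu u}-1|\le|\nu|u$, and (17), we get

$$|\Lambda(u)|\le k^{C\tau}e^{\pi\Omega/4}\,u\,e^{-(1+\tau)u/2}\qquad(u\ge0).$$

Set $w(a):=A^{-1}a^{1-d}\Lambda(a^2/2)\,\mathbb 1_{a>0}$. Then $\|w\|_\star\le k^{C\tau}e^{\pi\Omega/4}$, and (11) gives

$$g_w^{(d)}(\zeta)=\mathbb E[Y^{1/2}G_T(Y\zeta^2)].$$

Since $b=0$ on the positive axis, (16) implies that, for real $\zeta$,

$$|g_w^{(d)}(\zeta)-g^{(d)}(\zeta)|\le Ck^{-2\tau}(1+\zeta^2)^{j_0+1}.\tag{18}$$

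*Step 4: constants of integration.* If $d=1$, both $g$ and $g_w$ vanish at zero, and integrating (18) finishes the proof.

If $d=2$, replace $w$ by its even part. This makes $g_w$ even and changes neither $g_w''$ nor $g_w(0)$. It remains to correct $\Delta:=g(0)-g_w(0)$. We have $\psi(0)>0$ and

$$g_w(0)=\frac{\psi(0)}{2A}\int_0^\infty\frac{\Lambda(u)}u\,du=\frac{\psi(0)}{2A}\int_0^\infty G_T(t)\,dt.$$

By (17) on the positive axis, $|\Delta|\le k^{C_2\tau}$ for some $C_2$. Add $\Delta\,\mathbb 1_{[0,a_0]}/(a_0\psi(0))$ to $w$, where $a_0:=k^{-(C_2+2)\tau}$. This changes $g_w$ by $\Delta+\mathcal O(k^{-2\tau}|\zeta|)$ and adds at most $k^{C\tau}$ to $\|w\|_\star$. Integrating (18) twice finishes the proof. $\square$

We can now prove the upper bound. If $d=2$, then $\psi(t)-\psi(-t)=t/\sqrt{1+c}$, so a fixed odd $w$ with compact support represents the linear part of $\sigma_*$ exactly. Removing that part does not increase $\mathcal L$, because $\Pi_\Omega$ commutes with reflection. We may thus assume that $\sigma_*$ has the parity required by Lemma 7.

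Let $\Omega:=(1-\epsilon)\Omega_k$, and fix $\tau<\min(0.1,\epsilon/(4C_0))$. The function $v:=P_\Omega(\sqrt p\,\sigma_*)$ is entire in $s$, with $|v|\le C\sqrt\Omega\,e^{\Omega|\operatorname{Im}s|}$. Take $Q_2$ from Lemma 8 with $N=\lceil\tau\log k/3\rceil$, and put

$$g:=Q_2\,e^{-z^2/4}\,\Pi_\Omega\sigma_*=(2\pi c)^{1/4}\,Q_2\,v/\sqrt{\cosh s}.$$

By Lemma 8, $\|\sigma_*-g\|_\varphi\le\sqrt{\mathcal L(\Omega)}+k^{-\delta}$, and $g$ satisfies the hypotheses of Lemma 7. The resulting $w$ has

$$\|w\|_\star\le k^{C_0\tau+(1-\epsilon)/2}\le k^{1/2-\epsilon/4}.$$

Lemma 6 completes the proof of Theorem 2. $\square$

## E PROOF OF COROLLARY 3

**Fourier tail** Let $s_l$ correspond to $z_l$. Since $dz/ds=\sqrt{z^2+1/c}$, the $r$-th derivative of $\sqrt p\,\sigma_*$ in $s$ jumps at $s_l$ by

$$K_l:=J_l\sqrt{\varphi(z_l)}\,(z_l^2+1/c)^{(2r+1)/4}.$$

Integration by parts shows that the Fourier transform of $\sqrt p\,\sigma_*$ is $(i\nu)^{-r-1}\sum_lK_le^{-i\nu s_l}+\mathcal O(|\nu|^{-r-2})$. In Plancherel's formula over $|\nu|>\Omega$, the oscillating cross terms and the remainder contribute $\mathcal O(\Omega^{-2r-2})$. Hence

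$$\mathcal L(\Omega)\sim\frac{\sum_lK_l^2}{(2r+1)\pi\,\Omega^{2r+1}}.\tag{19}$$

**Hermite tail** Integrating by parts with $h_j\varphi=-j^{-1/2}(h_{j-1}\varphi)'$ gives

$$\langle\sigma_*,h_{j+r+1}\rangle_\varphi=\sqrt{\tfrac{j!}{(j+r+1)!}}\Big(\sum_lJ_l\varphi(z_l)h_j(z_l)+\langle\sigma_*^{(r+1)},h_j\rangle_\varphi\Big),$$

where the last derivative is taken piecewise. By Bessel's inequality, the terms involving that derivative have squared tail $o(D^{-r-1})$ beyond degree $D$. For fixed $t$ (Szegő, 1975, §8.22),

$$\sqrt{\varphi(t)}\,h_j(t)=\pi^{-1/2}j^{-1/4}\big(\cos(t\sqrt j-j\pi/2)+o(1)\big).$$

The product of two such cosines is $\frac12\cos((t-t')\sqrt j)+\frac12(-1)^j\cos((t+t')\sqrt j)$. Sum it against $j^{-r-3/2}$ over $j>D$. The alternating term gives $\mathcal O(D^{-r-1})$, by pairing consecutive terms. So does the first term when $t\ne t'$, by comparison with an integral. Only the diagonal remains, and

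$$\mathcal H(D)\sim\frac{\sum_lJ_l^2\varphi(z_l)}{(2r+1)\pi\,D^{r+1/2}}.\tag{20}$$

Insert (19) and (20) into the two theorems and let $\epsilon\to0$. This proves (4).

For (5), let $f$ be the ridge predictor and $\Omega':=(1+\epsilon)\Omega_k$. By (8) and (13),

$$\mathbb E(f-\Pi_{\Omega'}\sigma_*)^2=\mathcal G_\sigma-\mathcal L(\Omega')+\mathcal O(k^{-\delta}).$$

Also $\|\Pi_{\Omega'}\sigma_*-\Pi_{\Omega_k}\sigma_*\|_\varphi^2=\mathcal L(\Omega_k)-\mathcal L(\Omega')$. By (4) and (19), both quantities are w.h.p. at most $(2r+2)\epsilon\,\mathcal G_\sigma$. Since $\epsilon$ is arbitrary, (5) follows. $\square$

## F AUXILIARY RESULTS FOR THE PROOFS

**Lemma 8.** *For each large integer $N$ there are even functions $Q_1,Q_2$ of $z$, real on the real axis, such that for $i=1,2$ and all $u\in L^2(\varphi)$,*

$$\|\sigma_*-Q_ie^{-z^2/4}u\|_\varphi\le\|\sigma_*-u\|_\varphi+Ce^{-N/C}.$$

*The function $Q_1$ is a trigonometric polynomial with frequencies at most $\sqrt N$, and $|Q_1|\le e^N$ on the real axis. The function $Q_2$ is analytic on $|\operatorname{Im}s|\le\pi/3$, and $|Q_2|\le e^{2N}$ there.*

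*Proof.* It suffices to arrange that $0\le Q_i\le e^{z^2/4}$ on the real axis and that $e^{z^2/4}-Q_i\le e^{-N}$ for $|z|\le\sqrt N/8$. Indeed, $\chi:=Q_ie^{-z^2/4}$ then lies in $[0,1]$. We write $\sigma_*-\chi u=\chi(\sigma_*-u)+(1-\chi)\sigma_*$ and use Gaussian tails for the last term.

For $Q_1$, expand $\exp(\frac N4\arcsin^2t)=\sum_jq_jt^j$. The coefficients are nonnegative, vanish for odd $j$, and sum to $e^{\pi^2N/16}\le e^N$. Put

$$Q_1:=\sum_{j\le N}q_j\sin^j(z/\sqrt N).$$

We have $|\arcsin(\sin t)|\le|t|$, with equality for $|t|\le\pi/2$. Hence $Q_1\le e^{z^2/4}$, and the difference is at most $8^{-N}e^N\le e^{-N}$ on the stated interval.

For $Q_2$, expand $\exp\big(\frac{Nt}{4(1-t)}\big)=\sum_jq_j't^j$. Here $q_j'\ge0$ and $\sum_jq_j'2^{-j}=e^{N/4}$. Put

$$Q_2:=\sum_{j\le N}q_j't^j,\qquad t=\frac{z^2}{z^2+N}.$$

For real $z$ the full series equals $e^{z^2/4}$, and on the stated interval the remainder is at most $32^{-N}e^{N/4}\le e^{-N}$. On the strip, either $|z|^2\le N/2$, or $|\operatorname{Re}s|$ is large and $|\arg z^2|\le5\pi/6$. In both cases $z^2+N\ne0$ and $|t|\le2$. So $|Q_2|\le4^Ne^{N/4}\le e^{2N}$. $\square$

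**Lemma 9.** *Let $V$ be a positive multiple of $V_0$. There are $A_1,B>0$ such that, uniformly as $|q|\to\infty$ in $\operatorname{Re}q\ge0$,*

$$\mathbb E(1+V)^{-q}\sim A_1\sqrt q\,e^{-2B\sqrt q}.$$

*Proof.* By (10), the density $\mu$ of $V$ is analytic on $\operatorname{Re}v>0$. In the sector $|\arg v|\le\pi/4$, it decays exponentially at infinity and satisfies $\mu(v)=A_0v^{-5/2}e^{-B^2/v}(1+\mathcal O(|v|))$ at zero, for some $A_0,B>0$.

Rotate the path of $\int(1+v)^{-q}\mu(v)\,dv$ to the ray $v=Bu/\sqrt q$, $u>0$. Put $X:=B\sqrt q$, so that $qv=Xu$ and $|\arg X|\le\pi/4$. On this ray,

$$\operatorname{Re}\big(q\log(1+v)\big)=\int_0^1\frac{\operatorname{Re}(qv)+t|v|^2\operatorname{Re}q}{|1+tv|^2}\,dt\ge\frac{u\operatorname{Re}X}{1+|v|}.$$

For large $|q|$, the part $u\ge4$ therefore contributes $\mathcal O(e^{-3\operatorname{Re}X})$.

For $u\le4$ we have $q\log(1+v)=Xu-B^2u^2/2+\mathcal O(|q|^{-1/2})$. This part contributes

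$$A_0(B/\sqrt q)^{-3/2}\int_0^4u^{-5/2}e^{B^2u^2/2}e^{-X(u+1/u)}\big(1+\mathcal O(|q|^{-1/2})\big)\,du.$$

Since $\operatorname{Re}X\ge|X|/\sqrt2$, Laplace's method at $u=1$ applies uniformly. The integral is asymptotic to $e^{B^2/2}\sqrt{\pi/X}\,e^{-2X}$, which gives the claim. $\square$
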